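\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sm}{softmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sts}{\mathrm{STS}_q}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\title{Transformers with a Fixed Positional Encoding Provably Learn\\
Sparse Token Selection: Tight Rates and Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wei, Hsu and Lee showed that gradient descent learns the \emph{sparse token selection} task on sequences of length $T$ with positional encodings of dimension $O(\log T)$. Their theorem trains an average of transformers over all admissible encodings, uses infinitely many samples, and asks for at least order $T^3/\epsilon$ steps to reach loss $\epsilon$. We prove global convergence for a single transformer whose random encoding is drawn once and then frozen. For constant token dimension, $\tilde O(T+1/\epsilon)$ steps suffice, and we determine the number of steps up to a constant factor. The same bounds hold for mini-batch SGD with polynomially many samples, and the trained network generalizes to longer sequences. For random encodings, this answers two questions left open in that work.
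\end{abstract}

\section{Introduction}

An attention layer can retrieve the tokens that its input points to. Sanford, Hsu and Telgarsky \cite{sht} isolated this ability in the sparse averaging task: given $T$ tokens in $\R^d$ and a set $y$ of $q$ positions, return the average of the tokens in $y$. Attention solves it with width $O(d+q\log T)$, whereas the width of a fully-connected network must grow linearly in $T$.

Wang, Wei, Hsu and Lee \cite{wwhl} studied how the single-query version $\sts$ is learned. Their main theorem \cite[Theorem 2]{wwhl} takes constant $q$, an isometry constant $\delta<1/10$, and encodings of dimension $D=\Theta(q\log T/\delta^2)$. It shows that gradient descent (GD) from zero reaches population loss $\epsilon$ in
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{T^{\frac{2-2\delta}{1-3\delta}}}{\eta}+\frac{T^2d}{\eta\epsilon}\Big)
\text{ steps, for step sizes }\eta\le\frac{D^2}{40d^2T}.
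\end{equation}
The predictor trained there is the \emph{expectation} of the transformer's output over the encoding. This expectation, together with the expectation over the data, creates an exact symmetry that reduces GD to two scalars. An encoding can be fixed after training, but the theorem does not describe the training of any one narrow network. The authors pose training with a fixed encoding, and a sample complexity guarantee, as open problems. We therefore ask:
\begin{center}
\emph{Q: Does one transformer of logarithmic width learn $\sts$ from samples, and how fast?}
\end{center}
We show that it does, and we find its training time. We keep the layer, the query encoding, the zero initialization and the common step size of \cite{wwhl}.

\subsection{Our contributions}

\textbf{Global convergence with a fixed encoding.} With high probability over one draw of a Rademacher ($q\ge3$) or Gaussian ($q\ge2$) encoding of dimension $D=\Theta(\log T)$, GD drives the loss to zero (Theorem~\ref{thm:gd}).

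\noindent\textbf{A tight training time.} The number of steps needed to reach loss $\epsilon$ is
\[
\Theta\Big(\frac T\eta\Big(\frac Dd+\sqrt{\frac Dd}\Big)+\frac{D}{\eta\epsilon}\Big),
\qquad\text{for every }\eta\le d^{-2}D^{-5}.
\]
At the largest step size this is $\tilde O(d^{3/2}T+d^2/\epsilon)$. The second term of \eqref{eq:old} is at best $\tilde O(d^3T^3/\epsilon)$.

\noindent\textbf{Finite samples.} Mini-batch SGD on the full weight matrices obeys the same bounds. For any fixed $\varsigma\in(0,1]$ it needs $\mathrm{poly}(T)\,\epsilon^{-1-\varsigma}$ samples (Theorem~\ref{thm:sgd}).

\noindent\textbf{Length generalization.} The loss also tends to zero on longer sequences whose encodings were never seen in training (Corollary~\ref{cor:len}).

\subsection{Related works}

\textbf{Sparse token selection.} The closest work is \cite{wwhl}. Zhang, Zhao, Gu and Cao \cite{zzgc} later proved a tight $\Theta(1/t)$ rate for a class of teacher models that includes a variant of $\sts$ with the same target set for all inputs. They use position-only attention, the population loss, and an orthogonal $T\times T$ encoding, so their width is linear in $T$. Mousavi-Hosseini, Sanford, Wu and Erdogdu \cite{mswe} bound the sample complexity of empirical risk minimizers for a more general task with logarithmic encodings. Their bound is polylogarithmic in $T$, and they leave the optimization dynamics open.

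\noindent\textbf{Training dynamics of transformers.} Huang, Cheng and Liang \cite{hcl} analyze softmax attention on a population loss in phases, as we do. Wen et al.\ \cite{wzlz} treat mini-batch training with chain of thought. Vural, Bietti, Soltanolkotabi and Wu \cite{vbsw} allow both random non-orthogonal embeddings and finite samples in a recall task, and follow the early phase of GD. We follow the whole trajectory.

\noindent\textbf{Length generalization and positional encoding.} Resampling the encoding improves length generalization in experiments \cite{ruoss,shen,wwhl}. Our result shows that, for $\sts$ and large $T$, resampling is not necessary.

\noindent\textbf{Borrowed ideas.} The two scalar coordinates, and the use of sign flips and permutations to identify the averaged gradient, come from \cite{wwhl}. Our potential function is in the spirit of the balancedness invariants of Du, Hu and Lee \cite{dhl}. The analysis of sharp attention adapts the free energy computation for Derrida's random energy model \cite{derrida}.

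\subsection{Outline of this paper}
Section~\ref{sec:settings} defines the task and the model, and Section~\ref{sec:main} states the results. Appendix~\ref{app:prelim} lists the properties of the encoding that we use, Appendix~\ref{app:limits} discusses limitations, and Appendix~\ref{app:proofs} contains the proofs.

\section{Settings}\label{sec:settings}

\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or tuple of matrices. Derivatives are measured in operator norm. Constants $C$, and those hidden in $O,\Omega,\Theta,\lesssim,\asymp$, depend only on $q$ unless a subscript says otherwise. The symbol $o(1)$ refers to $T\to\infty$, $\tilde O$ hides logarithms, and $a_+=\max(a,0)$.

\subsection{The task $\sts$}
The tokens $X=(x_1,\dots,x_T)$ are independent $\mathcal N(0,I_d)$ vectors. The query $y$ is an independent uniform $q$-subset of $[T]$. With $p=\frac1q\mathbf 1_y\in\R^T$, the target is $\sts(X,y)=Xp$.

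\subsection{Positional encodings}
\begin{definition}[Fixed random encoding]
The matrix $E=(e_1,\dots,e_T)\in\R^{D\times T}$ has independent entries, either uniform on $\{\pm D^{-1/2}\}$ (Rademacher) or $\mathcal N(0,1/D)$ (Gaussian). It is drawn once, before training.
\end{definition}
As in \cite{wwhl}, the query is encoded by $e_y=E_y(E_y^\top E_y)^{-1}\mathbf 1_q$, where $E_y$ consists of the columns in $y$. Thus $e_i^\top e_y=1$ for $i\in y$. We set $e_y=0$ if the inverse does not exist.

\subsection{One-layer transformer architecture}
The network is that of \cite[Definition 4]{wwhl}, with zero in the token part of the query:
\[
f_\theta(X,y)=VZ\sm(Z^\top Wz_y),\qquad
Z=\begin{bmatrix}X\\E\end{bmatrix},\quad z_y=\begin{bmatrix}0\\e_y\end{bmatrix}.
\]
Here $\theta=(V,W)$, $V\in\R^{d\times(d+D)}$ and $W\in\R^{(d+D)\times(d+D)}$. The loss is
\[
\cL(\theta)=\tfrac12\E_{X,y}\|f_\theta(X,y)-\sts(X,y)\|^2 .
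\]
It contains no expectation over $E$. Note that $\cL(0)=d/(2q)$.

\noindent\textbf{Training algorithm:} GD starts at $\theta_0=0$ and sets $\theta_{t+1}=\theta_t-\eta\nabla\cL(\theta_t)$. SGD replaces $\nabla\cL(\theta_t)$ by the average gradient over $N_t$ fresh examples.

\section{Main results}\label{sec:main}

All results assume the following, where $K_0(q)$ and $\gamma_0(q,K)$ are positive constants fixed in the proof.

\begin{condition}\label{cond}
The sparsity $q$ is a constant, with $q\ge3$ for Rademacher and $q\ge2$ for Gaussian encodings. For a constant $K\ge K_0(q)$,
\[
D=\lceil K\log T\rceil,\qquad 1\le d\le T^{\gamma_0(q,K)},\qquad 0<\eta\le d^{-2}D^{-5}.
\]
\end{condition}

\subsection{Transformer with a fixed positional encoding}

\begin{theorem}[Joint training with a fixed encoding]\label{thm:gd}
Assume Condition~\ref{cond} and let $t_\star=\frac T\eta\big(D/d+\sqrt{D/d}\big)$. There is $C=C(q)$ such that, with probability $1-o(1)$ over $E$, the GD iterates satisfy
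\begin{enumerate}
\item[(a)] $\cL(\theta_t)\ge(1-C/T)\cL(0)$ for all $t\le t_\star/C$;
\item[(b)] $\cL(\theta_t)\ge D/(5\eta t)$ for all $t\ge t_\star/C$;
\item[(c)] $\cL(\theta_t)\le D/(3\eta t)$ for all $t\ge Ct_\star$.
\end{enumerate}
Hence, for every $0<\epsilon\le\cL(0)/2$, the first $t$ with $\cL(\theta_t)\le\epsilon$ is $\Theta\big(t_\star+D/(\eta\epsilon)\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:joint}; here is an outline. Let $\alpha I_d$ and $cI_D$ be the scalar parts of the token block of $V$ and the position block of $W$. Let $m$ be the attention mass on $y$. The main part of the loss is a multiple of $\E_y(\alpha m-1)^2$. In the averaged model, $m$ is the same for every query. With a fixed encoding it is not, and this causes two difficulties.

First, $\alpha$ may overshoot $1$. Some queries then push $c$ up while others push it down, and the forces could cancel. We show that the log-odds of $m$ are too spread out over queries for this to happen.

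\begin{lemma}[Informal; see Lemmas~\ref{lem:key} and~\ref{lem:phase1}]
Until $c$ reaches $1.01\log T$, the potential $c-\frac{\vartheta d}{2D}(\alpha-1)_+^2$, for an absolute constant $\vartheta<1$, grows by a constant fraction of the total absolute force that the queries exert on $c$.
\end{lemma}

Second, the iterates leave the $(\alpha,c)$ plane. At first, concentration over $E$ controls this drift, and the potential bounds the accumulated negative curvature that could amplify it. For large $c$ a few queries dominate the loss, and this concentration argument is no longer available. We then use that unevenness directly. The forces on all coordinates other than $c$ scale with $\E_y(1-m)$, which is polynomially smaller than $\sqrt{\cL}$. Those coordinates are therefore negligible, and $1/\cL$ grows by about $4\eta/D$ per step.

\subsection{Training from finitely many samples}

\begin{theorem}[Mini-batch SGD]\label{thm:sgd}
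Assume Condition~\ref{cond} and fix $\varsigma\in(0,1]$. There is $C'=C'(q)$ such that, if $N_t\ge T^{C'}(t+1)^\varsigma$, then (a)--(c) hold for SGD with probability $1-o(1)$ over $E$ and the samples. In particular, with $\eta=d^{-2}D^{-5}$, SGD reaches any loss $\epsilon\le1$ using $T^{O(1)}\epsilon^{-1-\varsigma}$ samples.
\end{theorem}

By \cite[Theorem 3]{wwhl}, a fully-connected network with fewer than $Td$ first-layer neurons has mean squared error at least $\frac{T-q}{Tq(T-1)}$. For constant $d$, SGD takes one transformer of width $O(\log T)$ below this level in $\tilde O(T)$ steps.

\subsection{Length generalization}

Call $E'\in\R^{D\times T'}$ \emph{$q'$-admissible} if its columns have norm at most $2$ and, for every $q'$-subset $y$, the matrix $E'_y$ has full column rank, $\|e'_y\|^2\le2q'$, and $|\langle e'_j,e'_y\rangle|\le1/200$ for $j\notin y$.

\begin{corollary}\label{cor:len}
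Fix $q'\ge1$. On the event of Theorem~\ref{thm:gd} or~\ref{thm:sgd}, let $t\ge Ct_\star$ and $T\le T'\le e^D$. For every $q'$-admissible $E'$, the loss $\cL'$ with length $T'$, sparsity $q'$ and encoding $E'$ satisfies
\[
\cL'(\theta_t)\lesssim_{q,q'}d\,T'^2\Big(\frac{\cL(\theta_t)}{dT^2}\Big)^{0.99}.
\]
Extending $E$ by independent columns gives a $q'$-admissible matrix with probability $1-o(1)$, provided that $T'\le e^{\mu D}$ for a small constant $\mu=\mu(q')>0$.
\end{corollary}

Fixed encodings fail to generalize in the experiments of \cite{wwhl}. Those use $D=170$ and $T=200$, far from the regime $D\ll T$ studied here.

\section{Conclusion}
A single transformer of logarithmic width learns sparse token selection from samples. Its loss stays on a plateau for $\Theta(t_\star)$ steps and then decays as $\Theta(D/(\eta t))$. It remains to find the exact sample complexity of SGD, and to decide whether $q$ and $D/\log T$ may grow with $T$.

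\appendix

\section{Backgrounds and Preliminaries}\label{app:prelim}

\subsection{Order of the constants}
From now on $\delta=\delta(q)\le10^{-4}$ is a constant small enough for the proof of Lemma~\ref{lem:key}. We take $K_0$ large in terms of $q$ and $\delta$. Given $K\ge K_0$, Lemma~\ref{lem:good} supplies $\gamma\in(0,10^{-3}]$. The symbol $\Lambda$ denotes a power of $dD$ with an absolute exponent, which may change from line to line. We choose $\gamma_0$ so that every such $\Lambda$ is at most $T^{\gamma/10}$. Finally, $T$ is sufficiently large.

\subsection{Properties of a random encoding}
For a query $y$ and $c\in\R$, put $u_i=e_i^\top e_y$. Let $\nu$ and $\nu'$ be the probability vectors on $[T]\setminus y$ proportional to $e^{cu_j}$ and $e^{2cu_j}$. Define
\[
w=\frac1q\sum_{j\notin y}e^{c(u_j-1)},\qquad m=\frac1{1+w},\qquad v=1-m,\qquad S=v^2\|\nu\|^2,
\]
and let $w_1(c)=\E_yw$ and $w_2(c)=(\E_yw^2)^{1/2}$. When $E_y$ has full rank, $\sm(cu)=mp+v\nu$. These symbols always refer to the scores $cu$, even when the network's scores differ.

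\begin{lemma}[Good encodings]\label{lem:good}
There are an absolute constant $\mu_0\in(0,1)$ and $\gamma=\gamma(q,K)>0$ such that the following hold with probability $1-o(1)$. Below, $M$ is any matrix with $D$ columns and $H$ is any traceless $D\times D$ matrix.
\begin{enumerate}
\item[(E1)] Every $\|e_i\|\le2$. For every $y$, $E_y$ has full column rank, $\|e_y\|^2\le2q$, and $|u_j|\le\delta$ for $j\notin y$.
\item[(E2)] Let $|c|\le2\log T$, let $\varphi$ be a monomial of degree at most $3$ in $m,v,S$, and let $\lambda\in\{p,\nu,\nu'\}$. Write $[\chi]=\E_y\big(\varphi\sum_i\lambda_i\chi(e_i,e_y)\big)/\E_y\varphi$. The traceless part of $[e_ie_y^\top]$ has norm at most $T^{-1/3}$, and
\[
[\|Me_i\|^2+\|Me_y\|^2]\lesssim\|M\|^2/D,\qquad [(e_i^\top He_y)^2]\lesssim\|H\|^2/D^2 .
\]
\item[(E3)] Let $-1\le c\le2\log T$. For $0\le a\le D$,
\[
\E_ym(am-v)^2\ge\mu_0\E_y(a^2m^3+mv^2).
\]
Moreover, if $\E_ym\le2D\E_ym^2$, then $\E_ym^3\ge\mu_0\E_ym^2$.
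\item[(E4)] $w_1(c)\le T^{-\gamma}w_2(c)$ for all $c\ge\log T$.
\item[(E5)] Both $\E_y\|Me_y\|^2$ and $\E_y\|MEp\|^2$ are $\gtrsim\|M\|^2/D$, and
\[
\E_y\sum_{i,k\in y}\big((e_i-e_k)^\top He_y\big)^2\gtrsim\|H\|^2/D^2 .
\]
\end{enumerate}
\end{lemma}

We prove this in Appendix~\ref{app:supp}. Until then, $E$ is a fixed matrix with these properties. By (E1),
\begin{equation}\label{eq:w}
\frac{T-q}{q}e^{-c-\delta|c|}\le w\le\frac{T-q}{q}e^{-c+\delta|c|},\qquad |(\log w_2)'+1|\le\delta .
\end{equation}
In particular $w\le T^{-0.004}$ for $c\ge1.005\log T$. Put $\bar c=1.01\log T$. For $-1\le c\le\bar c+1$,
\begin{equation}\label{eq:basic}
\|\sm(cu)\|_\infty\lesssim m,\qquad S\lesssim mv^2,\qquad v^2\ge T^{-0.03},\qquad mv^2\gtrsim e^{c/2}/T .
\end{equation}
The first bound holds because $c(u_j-1)\le2$. It gives $\|\nu\|_\infty\lesssim m$ when $v\ge1/2$. That inequality is trivial when $v<1/2$, so the second bound follows. The last two follow from \eqref{eq:w} and $mv^2\ge\frac18\min(1/w,w^2)$.

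\section{Limitation and discussion}\label{app:limits}
The results are asymptotic in $T$. We have not optimized $K_0$, $\gamma_0$ or the exponent of $T$ in the batch size. Unlike \cite[Theorem 2]{wwhl}, we assume $d\le T^{\gamma_0}$ and a query with zero token part. We treat a random encoding, and make no claim about every matrix with the restricted isometry property. The lower bounds concern the stated algorithms only.

The Rademacher case $q=2$ is excluded because the last inequality of (E5) then fails for diagonal $H$. That inequality is used only in Phase~II. In this case our proof gives loss at most $T^{-0.01}$ at some step $O(t_\star)$, but it does not give convergence to zero.

\section{Proof details in Section~\ref{sec:main}}\label{app:proofs}

\subsection{Notations}
The first $d$ columns of $W$ do not affect $f$ and stay zero. Write the remaining columns as $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, and write $V=[V_1\ V_2]$. Then
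\[
f=\sum_is_i(V_1x_i+V_2e_i),\qquad s=\sm\big((x_i^\top Ae_y+e_i^\top Be_y)_i\big).
\]
Decompose $V_1=\alpha I+U$ and $B=cI+\Delta$ with $U$ and $\Delta$ traceless. Set
\[
a=\alpha-1,\qquad \kappa=D/d,\qquad \zeta=(U,V_2,A),\qquad \xi=(V_1-I,V_2,A,\Delta).
\]
Phases I and II take place, respectively, in
\begin{align*}
\cR&=\{0\le\alpha\le D,\ -1\le c\le\bar c+1,\ \|\Delta\|\le T^{-1/5},\ \|\zeta\|\le T^{-10}\},\\
\cR'&=\{c\ge\bar c,\ \|\xi\|\le T^{-\gamma/2}w_2(c)\}.
\end{align*}
To treat GD and SGD together, we study $\theta_{t+1}=\theta_t-\eta(\nabla\cL(\theta_t)+\err_t)$ with $\theta_0=0$, where
\begin{equation}\label{eq:err}
\begin{aligned}
&\|\err_t\|\le T^{-C_1}&&\text{if }\theta_t\in\cR,\\
&\|\err_t\|\le w_2(c_t)/T\ \text{ and }\ |\operatorname{tr}\err_t^B|\le w_2(c_t)^2/T&&\text{if }\theta_t\in\cR'.
\end{aligned}
\end{equation}
Here $\err_t^B$ is the $B$ block, and $C_1=C_1(q)\ge10$ is chosen in Lemma~\ref{lem:phase1}.

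\subsection{GD dynamics for a fixed encoding}
Let $\Gamma=1+\max_i\|x_i\|$. It has mean $O(\sqrt{d+D})$ and, being $1$-Lipschitz in $X$, standard Gaussian tails about its mean. For $k\le3$, the $k$th derivative of softmax is bounded from $\ell_\infty$ to $\ell_1$ by an absolute constant. So if $\|V\|_{\rm op}\le2D$, the $k$th derivative of $f$ in $\theta$ is $O(D\Gamma^{k+1})$. The gradient on one example is then $O(D^2\Gamma^3)$, and $\|\nabla^k\cL\|\lesssim D^2(d+D)^{1+k/2}$. In particular,
\begin{equation}\label{eq:smooth}
\eta\|\nabla\cL\|=o(1),\qquad \eta\|\nabla^2\cL\|\le1,\qquad \|\nabla^k\cL\|\le\Lambda\quad(k\le3).
\end{equation}

\begin{lemma}\label{lem:grad}
At $\zeta=0$ we have $\nabla_\zeta\cL=0$ and $\cL=d\,\ell$, where
\[
\ell=\tfrac12\E_y\|\alpha s-p\|^2=\tfrac12\alpha^2Q-\alpha P+\tfrac1{2q},\qquad P=\E_y\langle s,p\rangle,\quad Q=\E_y\|s\|^2 .
\]
Let $\alpha\ge0$, $\rho=\alpha s-p$ and $\tau_i=s_i(\rho_i-\langle s,\rho\rangle)$. Then $\nabla_B\ell=\alpha\E_y\sum_i\tau_ie_ie_y^\top$, and
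\begin{align}
\nabla_B^2\ell[H,H]&\ge\alpha\E_y\sum_i\tau_i(h_i-\langle s,h\rangle)^2,\qquad h_i=e_i^\top He_y,\label{eq:hessB}\\
\nabla_\zeta^2\cL[\dot\zeta,\dot\zeta]&\ge-C\E_y\sum_i|\tau_i|\big(\|\dot V_2e_i\|^2+(1+\alpha d)\|\dot Ae_y\|^2\big).\label{eq:hessZ}
\end{align}
\end{lemma}
\begin{proof}
For orthogonal $O$, the loss is invariant under $(V_1,V_2,A)\mapsto(OV_1O^\top,OV_2,OA)$. Points with $\zeta=0$ are fixed by these maps, so their gradients are fixed too. This forces $\nabla_\zeta\cL=0$. At such points $s$ does not depend on $X$ and the residual is $r=X\rho$, so $\cL=d\,\ell$.

If the scores move in a direction $h$, and $\tilde h_i=h_i-\langle s,h\rangle$, then $\dot s_i=s_i\tilde h_i$ and $\ddot s_i=s_i(\tilde h_i^2-\sum_ks_k\tilde h_k^2)$. Hence $\langle\rho,\dot s\rangle=\langle\tau,h\rangle$ and $\langle\rho,\ddot s\rangle=\sum_i\tau_i\tilde h_i^2$. This gives the gradient and, after dropping $\alpha^2\|\dot s\|^2$, the bound \eqref{eq:hessB}.

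For \eqref{eq:hessZ}, the Hessian is at least $\E r^\top\ddot f$. With $z=\dot Ae_y$ and $\tilde x_i=x_i-Xs$,
\[
\ddot f=\sum_is_i\big(2(z^\top\tilde x_i)(\dot Ux_i+\dot V_2e_i)+\alpha(z^\top\tilde x_i)^2\tilde x_i\big).
\]
The $\dot U$ term of $r^\top\ddot f$ is odd in $X$. Since $\E_Xr\tilde x_i^\top=(\rho_i-\langle s,\rho\rangle)I$, Gaussian integration by parts gives
\[
\E_Xr^\top\ddot f=\sum_i\tau_i\big(2z^\top\dot V_2e_i+\alpha(d+2)\E_X(z^\top\tilde x_i)^2\big).
\]
Finally, $\E_X(z^\top\tilde x_i)^2\le2\|z\|^2$.
\end{proof}

All forces in Phase I are measured by
\[
n=n(\alpha,c)=\E_y\big(mv^2+|a|m^2v+\alpha S\big).
\]

\begin{lemma}\label{lem:key}
Let $\vartheta=1-\mu_0^2/2$ and $\cD=-\partial_c+\vartheta a_+\partial_\alpha$. At every point of $\cR$ with $\zeta=0$:
\begin{enumerate}
\item[(i)] $\cD\ell\gtrsim\alpha n\gtrsim|\partial_c\ell|$;
\item[(ii)] if $\Delta=0$, then $\|\nabla_\Delta\ell\|\lesssim T^{-1/3}\alpha n$;
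\item[(iii)] $\nabla_\Delta^2\ell\succeq-C\alpha n/D^2$ and $\nabla_\zeta^2\cL\succeq-C(1+\alpha d)n/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
At $\Delta=0$, substituting $s=mp+v\nu$ shows that $\tau$ equals
\begin{equation}\label{eq:tau}
\tau^0=\frac{am^2v-mv^2}{q}(p-\nu)+\alpha S(\nu'-mp-v\nu).
\end{equation}
Applying (E2) to each term gives (ii). Also $\E_y\|\tau^0\|_1\lesssim n$.

Passing from $cI$ to $cI+\Delta$ multiplies each $s_i$ by $1+O(T^{-1/5})$. We have $\tau_i=\alpha s_i^2-s_ip_i-\alpha s_i\|s\|^2+s_i\langle s,p\rangle$, and \eqref{eq:basic} gives $\|s\|^2\lesssim m$ and $\E_ym\le T^{0.03}n$. Therefore
\begin{equation}\label{eq:pert}
\E_y\|\tau-\tau^0\|_1+\big|\partial_\alpha\ell-\partial_\alpha\ell|_{\Delta=0}\big|\le CDT^{-1/5}\E_ym\le T^{-1/7}n .
\end{equation}
For (iii), replace $\tau$ by $\tau^0$ in \eqref{eq:hessB} and \eqref{eq:hessZ}; by \eqref{eq:pert} the cost is smaller than the claimed bounds. Then use $\langle s,h\rangle^2\le2\sum_i(p_i+\nu_i)h_i^2$ and apply (E2) to each term of \eqref{eq:tau}.

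Since $\partial_c\ell=\alpha\E_y\langle\tau,u\rangle$, we get $|\partial_c\ell|\lesssim\alpha n$. By \eqref{eq:pert} and $a_+\le\alpha$, it remains to prove $\cD\ell\gtrsim\alpha n$ at $\Delta=0$. There $\ell=\ell_1/q+\ell_2$, with
\[
\ell_1=\tfrac12\E_y(am-v)^2,\qquad \ell_2=\tfrac12\alpha^2\E_yS,\qquad \partial_cm=(1-\langle\nu,u\rangle)mv .
\]
Let $n_1=\E_y(mv^2+|a|m^2v)$. If $a\le0$, then $\cD\ell_1\ge(1-\delta)\alpha n_1$. If $a>0$, put
\[
I_1=\E_ymv^2,\qquad I_2=a\E_ymv,\qquad I_3=a^2\E_ym^2 .
\]
Then $\alpha n_1=I_1+I_2+a^2\E_ym^2v\le I_1+I_2+I_3$. Because $a-\alpha v=am-v$,
\begin{align*}
\cD\ell_1&=\E_y\,m(am-v)\big(\vartheta a-\alpha v+\alpha v\langle\nu,u\rangle\big)\\
&\ge\E_ym(am-v)^2+\tfrac12\mu_0^2(I_2-I_3)-\delta\alpha n_1 .
\end{align*}
If $I_3\le I_2/2$, then $I_2-I_3\ge(I_2+I_3)/3$, and the first term is at least $\mu_0I_1$ by (E3). If $I_3>I_2/2$, then $\E_ym\le(1+2a)\E_ym^2\le2D\E_ym^2$, and the two parts of (E3) bound the first term below by $\mu_0I_1+\mu_0^2I_3$. In every case
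\[
\cD\ell_1\ge(\mu_0^2/6-\delta)\alpha n_1 .
\]
For $j\notin y$ we have $\partial_c\log s_j=u_j-m-v\langle\nu,u\rangle\le2\delta$. Hence $\cD\ell_2\ge(\vartheta a_+\alpha-2\delta\alpha^2)\E_yS$. For $\alpha\ge2$ this is at least $\alpha^2\E_yS/8$. For $\alpha<2$, \eqref{eq:basic} gives $\alpha\E_yS\lesssim n_1$, so $n\lesssim n_1$ and $\cD\ell_2\ge-C\delta\alpha n_1$. Taking $\delta$ small in terms of $q$ proves (i).
\end{proof}

For Phase II, let $F(c)$ be the value of $\cL$ at $\xi=0$.

\begin{lemma}\label{lem:late}
There is a fixed symmetric operator $\cH$, with spectrum in $[\Omega(D^{-2}),1/\eta]$, such that uniformly on $\cR'$,
\begin{gather*}
F\asymp dw_2^2,\qquad |F'/F+2|\le4\delta,\qquad \cL=(1+o(1))F,\\
\partial_c\cL=F'+o(F),\qquad \|\nabla_\xi\cL-\cH\xi\|\le\Lambda T^{-\gamma}w_2 .
\end{gather*}
For fixed $k$, the gradient on one example has $L^k$ norm $O_k(\Lambda T^qw_2)$, and the derivative in $c$ on one example has $L^k$ norm $O_k(\Lambda T^qw_2^2)$.
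\end{lemma}
\begin{proof}
We have $F=\frac d2\E_y(v^2/q+S)$, with $S\le v^2$ and $v=(1-o(1))w$. At $\xi=0$ and for $j\notin y$, $|\partial_c\log s_j+1|\le\delta+2v\le2\delta$. This proves the first two claims.

Let $f^{\rm in}$ and $f^{\rm out}$ be the outputs when the softmax is restricted to $y$ and to its complement. Then $f=f^{\rm in}+\psi$ with $\psi=\hat v(f^{\rm out}-f^{\rm in})$, where $\hat v\le we^{C\|\xi\|\Gamma}$ is the attention mass outside $y$. Since $u_i=1$ on $y$, $f^{\rm in}$ does not depend on $c$. It equals the target at $\xi=0$.

Let $\Xi=C\Gamma^3\exp(CT^{-\gamma/2}\Gamma)$. This variable is independent of $y$ and has $L^k$ norm $O_k(\Lambda)$. Derivatives of $\hat v$ of order $l\le2$ are $O(\hat v\Gamma^l)$. So the derivatives in $(c,\xi)$ of orders $0,1,2$ are bounded by $\Xi$ for $f^{\rm in}$, and by $w\Xi$ for $\psi$. With $J=\partial_\xi f^{\rm in}|_{\xi=0}$, the residual $r=f-Xp$ satisfies
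\[
r=J\xi+O\big(\Xi(\|\xi\|^2+w)\big),\qquad \partial_\xi r=J+O\big(\Xi(\|\xi\|+w)\big),\qquad \partial_cr=\partial_c\psi .
\]
Put $\cH=\E J^\top J$. It follows that
\[
\|\nabla_\xi\cL-\cH\xi\|\le\Lambda(\|\xi\|^2+w_1),\qquad |\partial_c\cL-F'|\le\Lambda w_1\|\xi\|,\qquad |\sqrt\cL-\sqrt F|\le\Lambda\|\xi\|.
\]
The middle bound holds because $\partial_\xi(r^\top\partial_c\psi)=O(w\Xi^2)$. Now (E4) and the definition of $\cR'$ give the next three claims. On one example, the gradient is $O(\Xi^2(\|\xi\|+w))$ and the derivative in $c$ is $O(\Xi^2w(\|\xi\|+w))$. There are at most $T^q$ queries, so $w\le T^{q/2}w_2$. This gives the moment bounds.

It remains to bound $\cH$. Since $\|J\|\lesssim\Gamma^2$, we have $\eta\cH\preceq I$. With $\tilde x_i=x_i-Xp$,
\[
J\xi=(V_1-I)Xp+V_2Ep+\frac1q\sum_{i\in y}\tilde x_i\big(\tilde x_i^\top Ae_y+e_i^\top\Delta e_y\big).
\]
The mean $Xp$ is independent of $(\tilde x_i)_{i\in y}$, and $\sum_{i\in y}\tilde x_i\tilde x_i^\top$ is Wishart with $q-1$ degrees of freedom. Separating the constant, linear and centered quadratic parts gives
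\begin{align*}
\E_X\|J\xi\|^2={}&\frac{\|V_1-I\|^2}{q}+\Big\|V_2Ep+\frac{q-1}{q}Ae_y\Big\|^2+\frac{(q-1)(d+1)}{q^2}\|Ae_y\|^2\\
&+\frac{d}{2q^3}\sum_{i,k\in y}\big((e_i-e_k)^\top\Delta e_y\big)^2 .
\end{align*}
The two middle terms are together $\gtrsim\|V_2Ep\|^2+\|Ae_y\|^2$. By (E5), $\E\|J\xi\|^2\gtrsim\|\xi\|^2/D^2$.
\end{proof}

\subsection{Joint training}\label{app:joint}

\begin{lemma}[Phase I]\label{lem:phase1}
Assume \eqref{eq:err}. The first time $t_1$ with $c_{t_1}\ge\bar c$ is $O(t_\star)$. For $t\le t_1$ we have $\theta_t\in\cR$ and $\cL(\theta_t)\ge\cL(\theta_{t_1})-1/T$. Moreover, Theorem~\ref{thm:gd}(a) holds.
\end{lemma}
\begin{proof}
For now let $t_1$ be the first $t$ with $c_t\ge\bar c$, or $\theta_t\notin\cR$, or $\eta t\ge T^2$. We rule out the last two possibilities. For $t<t_1$, setting $\zeta$ to zero changes the gradient by at most $\Lambda T^{-10}$. So, up to errors $O(\eta T^{-9})$,
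\begin{equation}\label{eq:upd}
\alpha_{t+1}=\alpha_t+\eta(P-\alpha_tQ),\qquad c_{t+1}=c_t-\frac\eta\kappa\partial_c\ell,\qquad \Delta_{t+1}=\Delta_t-\eta d\,\nabla_\Delta\ell .
\end{equation}
By \eqref{eq:smooth}, each step has length $o(1)$, so $c_{t_1}\le\bar c+1$. Put $\sigma_t=\eta\alpha_tn_t/\kappa$ and $\Sigma_t=\sum_{k<t}\sigma_k$. Since $n_t\le3D$, we have $0\le\sigma_t\le1$ for $t<t_1$.

\emph{Step 1: the potential.} By \eqref{eq:smooth},
\[
\cL(\theta_{t+1})\le\cL(\theta_t)-\tfrac\eta2\|\nabla\cL(\theta_t)\|^2+\tfrac\eta2\|\err_t\|^2 .
\]
Summing gives the claimed comparison of losses. It also gives $\sum_{t<t_1}\|\theta_{t+1}-\theta_t\|^2\lesssim\eta d$, and thus $\sum_{t<t_1}(\alpha_{t+1}-\alpha_t)^2\lesssim\eta=o(\kappa)$. For $\Phi=c-\frac{\vartheta}{2\kappa}a_+^2$, \eqref{eq:upd} yields
\[
\Phi_{t+1}-\Phi_t\ge\frac\eta\kappa\cD\ell-\frac{(\alpha_{t+1}-\alpha_t)^2}{2\kappa}-\eta T^{-8}.
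\]
By Lemma~\ref{lem:key}(i), there is $\mu=\mu(q)\in(0,1)$ with
\begin{equation}\label{eq:pot}
c_t\ge\mu\Sigma_t+\frac{\vartheta}{2\kappa}(a_t)_+^2-o(1)\qquad(t\le t_1).
\end{equation}
Hence $c_t\ge-1$, $\Sigma_t\lesssim\log T$ and $(a_t)_+^2\le5D\log T$. For large $K_0$, the last bound gives $\alpha_t\le D$.

\emph{Step 2: a lower bound on $\alpha$.} By \eqref{eq:basic}, $P\asymp\E_ym\gtrsim1/T$ and $Q\lesssim P$. So there is $\alpha_\circ=\alpha_\circ(q)\in(0,1)$ with
\[
\alpha_{t+1}\ge\alpha_t+\frac{\eta P}{2\alpha_\circ}(\alpha_\circ-\alpha_t).
\]
Each step therefore multiplies $(\alpha_\circ-\alpha_t)_+$ by at most $1-\Omega(\eta/T)$, and
\begin{equation}\label{eq:alpha}
\alpha_t\gtrsim\min(1,\eta t/T)\qquad(t\le t_1).
\end{equation}
The steps with $\alpha_t\le\alpha_\circ/2$ form an initial segment, on which $\eta n_t\lesssim\eta P\lesssim\alpha_{t+1}-\alpha_t$. On the other steps $\eta n_t/D\lesssim\sigma_t$. Consequently
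\begin{equation}\label{eq:curv}
\sum_{t<t_1}\eta(1+\alpha_td)n_t/D\lesssim\log T .
\end{equation}

\emph{Step 3: the remaining coordinates.} Integrate $\nabla_\Delta^2\ell$ along the segment from $0$ to $\Delta_t$. Lemma~\ref{lem:key}(ii),(iii) and \eqref{eq:smooth} give
\[
\|\Delta_{t+1}\|\le(1+C\sigma_t/D)\|\Delta_t\|+CDT^{-1/3}\sigma_t+C\eta T^{-9}.
\]
Since $\Sigma_{t_1}\lesssim D$, we get $\|\Delta_{t_1}\|\lesssim D^2T^{-1/3}$. Next, $\nabla_\zeta\cL$ vanishes at $\zeta=0$. Taylor's theorem, Lemma~\ref{lem:key}(iii) and \eqref{eq:smooth} give
\[
\|\zeta_{t+1}\|\le\big(1+C\eta(1+\alpha_td)n_t/D+\eta T^{-9}\big)\|\zeta_t\|+\eta T^{-C_1}.
\]
By \eqref{eq:curv}, the product of these factors is at most $T^{C_2}$, where $C_2=C_2(q)$ does not depend on $C_1$. Taking $C_1=C_2+13$ gives $\|\zeta_{t_1}\|\le T^{-10}$. Thus $\theta_{t_1}\in\cR$.

\emph{Step 4: the duration.} By \eqref{eq:basic}, \eqref{eq:pot} and \eqref{eq:alpha},
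\[
\sigma_te^{-\mu\Sigma_t/2}\gtrsim\frac{\eta}{\kappa T}\min(1,\eta t/T).
\]
As $\sigma_t\le1$, the sum of the left side over $t<t_1$ is $\lesssim\int_0^\infty e^{-\mu x/2}dx\lesssim1$. So $x=\eta(t_1-1)/T$ satisfies $\min(x,x^2)\lesssim\kappa$, which means $t_1\lesssim t_\star$. In particular $\eta t_1<T^2$, and therefore $c_{t_1}\ge\bar c$.

\emph{Step 5: the plateau.} Let $t'\le t_1$ be the first time with $c_t>1$. Before $t'$ we have $m\lesssim1/T$, so $P\lesssim1/T\le Q$. Then \eqref{eq:upd} gives $\alpha_t\lesssim\min(1,\eta t/T)$, and so $n_t\lesssim1/T$. With $x=\eta t'/T$, Lemma~\ref{lem:key}(i) yields
\[
1<c_{t'}\le C\Sigma_{t'}+o(1)\le C\kappa^{-1}\min(x,x^2)+o(1).
\]
Hence $t'\gtrsim t_\star$. For $t<t'$ we have $\cL(\theta_t)\ge d(\frac1{2q}-\alpha_tP)-T^{-9}\ge(1-C/T)\cL(0)$.
\end{proof}

\begin{lemma}[Entering Phase II]\label{lem:entry}
Under \eqref{eq:err}, $\theta_{t_1}\in\cR'$.
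\end{lemma}
\begin{proof}
Let $t_0$ be the least time such that $c_t\ge1.005\log T$ for all $t\in[t_0,t_1]$. On this interval $w\le T^{-0.004}$ and $n\le3DT^{-0.004}$, so $|c_{t+1}-c_t|\le\eta T^{-0.003}$. Since $c_{t_0}\le1.005\log T+1$, we get $\eta(t_1-t_0)\ge T^{0.003}$.

On the same interval $\frac1{2q}\le Q\le1$ and $w_2\ge T^{-0.015}$. At $\Delta=0$ we have $|P-Q|=|\E_y(mv/q-S)|\le w_1$. So \eqref{eq:upd} and (E4) give
\[
|a_{t+1}|\le\Big(1-\frac\eta{2q}\Big)|a_t|+\eta\big(w_1+CT^{-1/5}\big)\le\Big(1-\frac\eta{2q}\Big)|a_t|+2\eta T^{-\gamma}w_2(c_t).
\]
By \eqref{eq:w}, the ratio $z_t=|a_t|/w_2(c_t)$ obeys $z_{t+1}\le(1-\frac\eta{4q})z_t+3\eta T^{-\gamma}$. As $z_{t_0}\le T$, we get $z_{t_1}\lesssim T^{-\gamma}$. At time $t_1$, therefore, $\|\xi\|\le\sqrt d\,|a|+\|\Delta\|+\|\zeta\|\le T^{-\gamma/2}w_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
We prove (a)--(c) for any errors obeying \eqref{eq:err}. Part (a) is in Lemma~\ref{lem:phase1}.

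Suppose $\theta_t\in\cR'$. By Lemma~\ref{lem:late},
\begin{equation}\label{eq:cstep}
c_{t+1}-c_t=-\frac\eta D\big(\partial_c\cL+\operatorname{tr}\err_t^B\big)\in[2-5\delta,\,2+5\delta]\cdot\frac{\eta F(c_t)}{D}.
\end{equation}
This increment is positive. It is $o(\eta T^{-\gamma})$, because $F\lesssim dT^{-0.008}$. Hence $w_2(c_{t+1})\ge(1-\eta T^{-\gamma})w_2(c_t)$. Lemma~\ref{lem:late} also gives
\[
\|\xi_{t+1}\|\le\big(1-\Omega(\eta D^{-2})+\eta\Lambda T^{-\gamma/2}\big)T^{-\gamma/2}w_2(c_t)\le T^{-\gamma/2}w_2(c_{t+1}).
\]
So $\theta_{t+1}\in\cR'$. By Lemma~\ref{lem:entry}, $\theta_t\in\cR'$ for all $t\ge t_1$.

Combining \eqref{eq:cstep} with $|F'/F+2|\le4\delta$ gives
\[
\frac{3.99\,\eta}{D}\le\frac1{F(c_{t+1})}-\frac1{F(c_t)}\le\frac{4.01\,\eta}{D}\qquad(t\ge t_1).
\]
Also $F(c_{t_1})\gtrsim T^{-0.03}$ and $\cL=(1+o(1))F$. Hence, for $t\ge t_1$,
\[
\frac{3.9\,\eta(t-t_1)}{D}\le\frac1{\cL(\theta_t)}\le T^{0.05}+\frac{4.1\,\eta t}{D}.
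\]
The lower bound gives (c) once $t\ge10t_1$. By Lemma~\ref{lem:phase1}, the upper bound also holds for $t<t_1$. It gives (b), since $\eta t_\star/D\ge T/d\gg T^{0.05}$. The statement on the first time with loss at most $\epsilon$ follows from (a)--(c).
\end{proof}

\subsection{Finite samples and length generalization}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
It suffices to verify \eqref{eq:err}. Let $k=4/\varsigma$. The Marcinkiewicz--Zygmund inequality states that the mean of $N$ independent copies of a Euclidean random vector $G$ deviates from $\E G$ by $O_k(N^{-1/2}\|G\|_{L^k})$ in $L^k$, in any dimension.

Condition on $\theta_t$. Each quantity in \eqref{eq:err} is such a deviation. By the bound preceding \eqref{eq:smooth} and by Lemma~\ref{lem:late}, the corresponding $\|G\|_{L^k}$ is at most $T^{C_1+q+2}$ times the permitted error. Take $C'=2(C_1+q+3)$. By Markov's inequality, \eqref{eq:err} fails at step $t$ with probability $O_k(T^{-k}(t+1)^{-2})$. These probabilities sum to $o(1)$. Summing the batch sizes over $O(t_\star+D/(\eta\epsilon))$ steps gives the sample bound.
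\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:len}]
We have $\theta_t\in\cR'$. On the new task $\|\partial_\xi f\|\lesssim_{q'}\Gamma^2$, and the moment bounds on $\Gamma$ persist because $\log T'\le D$. At $\xi=0$ the attention mass outside the query is at most $T'e^{-0.995c}$. Therefore
\[
\cL'\lesssim_{q'}dT'^2e^{-1.99c}+\Lambda\|\xi\|^2\lesssim dT'^2e^{-1.99c}+\cL .
\]
By \eqref{eq:w} and Lemma~\ref{lem:late}, $e^{-2(1+\delta)c}\lesssim\cL/(dT^2)\le1$. This bounds both terms as claimed.

For independent columns, each admissibility constraint fails with probability $e^{-\Omega_{q'}(D)}$, as in the proof of (E1) below. (For $q'=1$, use $e'_y=e'_i/\|e'_i\|^2$.) There are $O(T'^{\,q'+1})$ constraints, so a union bound applies.
\end{proof}

\subsection{Supplementary lemmas on random encodings}\label{app:supp}

We now prove Lemma~\ref{lem:good}. Here $\Pr$ and $\E_E$ refer to the encoding. We first describe one fixed query.

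\begin{lemma}\label{lem:one}
There is a statistic $\pi$ of $E_y$, with values in a Euclidean space of dimension $O(1)$, with the following properties. The numbers $r_0,h_0>0$, the vector $\pi_\circ$ and the smooth functions $G,\mathcal I,\mathcal J$ depend only on $q$ and the type of encoding. For $\|\pi\|\le r_0$ and $|b|\le r_0$:
\begin{enumerate}
\item[(i)] Almost surely $E_y$ has full rank and $\|e_y\|^2=G(\pi,0)$. For $j\notin y$,
\[
\E_E(e^{bDu_j}\mid E_y)=e^{D\phi_\pi(b)},\qquad \phi_\pi(b)=\tfrac12b^2G(\pi,b).
\]
Both $G$ and $\phi_\pi''$ lie in $[q/2,2q]$, and the directional derivative $\partial_{\pi_\circ}G$ lies in $[h_0,2h_0]$.
\item[(ii)] The density of $\pi$ is $g(\pi)=\exp(k_D-D\mathcal I(\pi)+\mathcal J(\pi)+o(1))$, uniformly in $\pi$, with $k_D=O(\log D)$ and $\mathcal I(\pi)\lesssim\|\pi\|^2$. The reference measure is Lebesgue measure, or counting measure on a translated lattice of mesh $O(1/D)$. It is invariant under translation by $\pi_\circ/D$.
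\item[(iii)] $\Pr(\|\pi\|\ge r)\lesssim e^{-\Omega(r^2D)}$ for $r\le r_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Gaussian case.} Take $\pi=\|e_y\|^2/q-1$, $G=q(1+\pi)$ and $\pi_\circ=1$. By rotation invariance in $\R^q$, the variable $1+\pi=\mathbf 1^\top(E_y^\top E_y)^{-1}\mathbf 1/q$ has the law of a diagonal entry of $(E_y^\top E_y)^{-1}$. This law is $D/\chi^2_{D-q+1}$. Its density has the stated form with
\[
\mathcal I=\tfrac12\Big(\log(1+\pi)-\frac{\pi}{1+\pi}\Big),\qquad \mathcal J=\tfrac{q-3}{2}\log(1+\pi).
\]
Part (iii) is the usual $\chi^2$ tail bound.

\emph{Rademacher case.} For $\omega\in\{\pm1\}^q$, let $2^{-q}+\pi(\omega)$ be the fraction of rows of $\sqrt DE_y$ equal to $\omega$. So $\pi$ lies in the space of vectors with sum zero, and $E_y^\top E_y=M_\pi:=I+\sum_\omega\pi(\omega)\omega\omega^\top$. Independence of the coordinates of $e_j$ gives
\[
\phi_\pi(b)=\sum_\omega\big(2^{-q}+\pi(\omega)\big)\log\cosh\big(b\,\omega^\top M_\pi^{-1}\mathbf 1\big).
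\]
Thus $G$ is smooth near $(0,0)$, and $G(\pi,0)=\mathbf 1^\top M_\pi^{-1}\mathbf 1$. For $\pi_\circ(\omega)=-\omega_1\omega_2$ we get $G(0,0)=q$ and $\partial_{\pi_\circ}G(0,0)=2^{q+1}$. Part (i) follows by continuity. Part (ii) is Stirling's formula for the multinomial law, with $\mathcal I$ the relative entropy to the uniform law. Part (iii) is Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of (E1)]
Given $E_y$, each $u_j$ with $j\notin y$ is sub-Gaussian with variance proxy $\|e_y\|^2/D$. By Lemma~\ref{lem:one}, each of the events $\|e_i\|>2$, $\|\pi\|>r_0/2$ and $|u_j|>\delta$ has probability $O(e^{-\Omega(\delta^2D)})$. For large $K_0$ this is at most $T^{-q-10}$. Take a union bound.
\end{proof}

\begin{proof}[Proof of (E2) and (E5)]
\emph{Concentration.} McDiarmid's inequality \cite{mcd} states that if changing one of $T$ independent variables changes $\cF$ by at most $L$, then $\Pr(|\cF-\E\cF|>x)\le2e^{-2x^2/(TL^2)}$.

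Clip each $u_j$, $j\notin y$, to $[-\delta,\delta]$, and compute $\varphi$ and $\lambda$ from the clipped values. Let $\chi$ be a monomial of degree at most $4$ in the coordinates of $e_i$ and $e_y$. In $\chi$, replace either vector by $0$ if it violates its norm bound in (E1). These changes have no effect on the event (E1). Put $\cF_\chi=\E_y\big(\varphi\sum_i\lambda_i\chi(e_i,e_y)\big)$.

Fix $|c|\le2\log T$. All terms $e^{cu_j}$ and $e^{2cu_j}$ with $j\notin y$ now lie in $[T^{-4\delta},T^{4\delta}]$. Over all $E$ and $y$, the quantities $m$ and $v$ therefore vary by a factor of at most $T^{4\delta}$, and $S$ by at most $T^{24\delta}$. So $\varphi\in[\varphi_0,T^{72\delta}\varphi_0]$ for a deterministic $\varphi_0$.

Now change one column of $E$. A fraction $q/T$ of the queries contain it. For each other query, $\log\varphi$ changes by $O(T^{8\delta-1})$, and so does $\lambda$ in $\ell_1$. Hence $\cF_\chi$ changes by at most $T^{-0.98}\varphi_0$, and
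\begin{equation}\label{eq:conc}
|\cF_\chi-\E_E\cF_\chi|\lesssim T^{-0.4}\varphi_0
\end{equation}
except with probability $2e^{-2T^{0.16}}$. The $c$-derivatives of $\log\varphi$ and $\log\lambda_i$ are $O(1)$. A union bound over a grid of mesh $1/T$ thus gives \eqref{eq:conc} for all $c,\varphi,\lambda,\chi$ at once.

Let $\mathcal G$ be the orthogonal group in the Gaussian case, and the group of signed permutations in the Rademacher case. For $O\in\mathcal G$, the map $E\mapsto OE$ preserves the law of $E$, fixes every $u_j$, and sends $e_y$ to $Oe_y$. So the ratios $\E_E\cF_\chi/\E_E\cF_1$ are the moments of a $\mathcal G$-invariant law on pairs $(e,e')$ of vectors of norm $O(1)$. By \eqref{eq:conc}, each $[\chi]$ is within $O(T^{-0.4})$ of the corresponding moment. There are $O(D^4)$ monomials, so it suffices to check (E2) for the invariant law.

\emph{Symmetry.} Under this law, $ee'^\top$, $ee^\top$ and $e'e'^\top$ have means that are multiples of $I$, with trace $O(1)$. This proves the first two claims of (E2).

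Under conjugation by $\mathcal G$, the traceless matrices split into pairwise inequivalent irreducible subspaces. In the Gaussian case they are the traceless symmetric and the antisymmetric matrices. In the Rademacher case they are the symmetric matrices with zero diagonal, the antisymmetric matrices, and the traceless diagonal matrices. The last has dimension $D-1$, and the others have dimension $\Theta(D^2)$. For uniform $O\in\mathcal G$, Schur orthogonality gives
\begin{equation}\label{eq:schur}
\E_O\langle H,OYO^\top\rangle^2=\sum_l\frac{\|H_l\|^2\|Y_l\|^2}{\dim_l},
\end{equation}
where $H_l$ and $Y_l$ are the projections on the $l$th subspace. Take $Y=ee'^\top$. Then $\|Y\|\lesssim1$, and in the Rademacher case its diagonal has squared norm $\|e'\|^2/D$. So \eqref{eq:schur} is $O(\|H\|^2/D^2)$, which proves (E2).

For (E5), truncate the vectors in the same way. The entries of $\E_ye_ye_y^\top$ and $\E_y(Ep)(Ep)^\top$, and the coefficients of the quadratic form in $H$, are averages over $y$ of bounded functions of $E_y$. By McDiarmid's inequality, they are all within $T^{-0.4}$ of their means with probability $1-o(1)$. It remains to bound the means from below.

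In probability, $\|e_y\|^2\to q$ and $\|Ep\|^2\to1/q$. By invariance, the first two means are $\Theta(1/D)\,I$. For distinct $i,k\in y$, let $Y=(e_i-e_k)e_y^\top$. Its two factors are orthogonal. So $Y$ is traceless, and its symmetric and antisymmetric parts each have squared norm $\|Y\|^2/2\to q$. In the Rademacher case $\pi\to0$ in probability, so for uniform $\omega\in\{\pm1\}^q$,
\[
D\|\operatorname{diag}Y\|^2\to\E_\omega(\omega_1-\omega_2)^2(\omega^\top\mathbf 1)^2=2(q-2)>0 .
\]
In both cases $\|Y_l\|^2/\dim_l\gtrsim D^{-2}$ for every $l$, with probability $1-o(1)$. Now \eqref{eq:schur} proves (E5).
\end{proof}

\begin{proof}[Proof of (E3)]
If $c\le\frac12\log T$, then $m\le T^{-0.4}$ by \eqref{eq:w}. So $am\le v/2$, which gives the first claim, and the hypothesis of the second claim is false. Assume from now on that $\frac12\log T\le c\le2\log T$.

\emph{Reduction to an integral.} Put
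\[
z(\pi)=c-\log\frac{T-q}{q}-D\phi_\pi(c/D).
\]
Let $\langle\cdot\rangle$ denote integration against $g$ over $\|\pi\|\le r_0$, with $m$ read as $1/(1+e^{-z(\pi)})$ and $v=1-m$.

Condition on $E_y$ with $\|\pi\|\le r_0$. Then $e^{2cu_j}$ has mean at most $T$, and $\Pr(|u_j|>\delta)\le T^{-10}$. By Cauchy--Schwarz, clipping changes the mean of $e^{cu_j}$, which is at least $1$, by $o(1)$. By Hoeffding's inequality, the clipped $w$ equals $(1+o(1))e^{-z(\pi)}$ with probability at least $1-T^{-10}$. Every monomial $\varphi$ of degree at most $3$ in $m,v$ lies in $[T^{-4},1]$. So \eqref{eq:conc} gives $\E_y\varphi=(1+o(1))\langle\varphi\rangle$, uniformly in $c$, and the region $\|\pi\|>r_0/2$ contributes $o(\langle\varphi\rangle)$.

It therefore suffices to prove both claims for $\langle\cdot\rangle$ with absolute constants, and with $3D$ in place of $2D$.

\emph{Shifting the log-odds.} Let $\mathbf h=-k_1\pi_\circ/D$. By Lemma~\ref{lem:one}(i), we can choose an integer $k_1=O_K(1)$ so that
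\[
h(\pi):=\partial_{\mathbf h}z=\frac{k_1c^2}{2D^2}\,\partial_{\pi_\circ}G\in[5,20]\qquad\text{for all }\|\pi\|\le r_0 .
\]
Let $k_0=\lfloor D^{1/3}\rfloor$. For $\|\pi\|\le r_0/2$ and integers $|k|\le k_0$, Taylor's theorem gives
\begin{equation}\label{eq:shift}
\begin{aligned}
z(\pi+k\mathbf h)&=z(\pi)+kh(\pi)+o(1),\\
\log g(\pi+k\mathbf h)&=\log g(\pi)-kD\,\partial_{\mathbf h}\mathcal I(\pi)+o(1),
\end{aligned}
\end{equation}
since the second-order terms are $O_K(k^2/D)$.

\emph{First claim.} It is trivial for $a=0$. For $a>0$ we have $am/v=e^{z+\log a}$. Let $R=a^2m^3+mv^2$. Outside the window $|z+\log a|\le1$ we have $m(am-v)^2\ge R/4$. If $\pi$ is in the window and $\|\pi\|\le r_0/2$, then \eqref{eq:shift} shows that both $\pi\pm\mathbf h$ are outside it, and that $g(\pi)\le g(\pi+\mathbf h)+g(\pi-\mathbf h)$. Also $|\partial_z\log R|\le3$. So these $\pi$ contribute to $\langle R\rangle$ at most $2e^{63}$ times as much as the outside of the window. The claim follows.

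\emph{Second claim.} Assume $\langle m\rangle\le3D\langle m^2\rangle$, and let $\iota=1/(k_0+1)$. Suppose $\|\pi\|\le r_0/2$ and $z(\pi)\le-21$. For $z\le0$ we have $e^z/2\le m\le e^z$. Since $\iota k_0=1-\iota$, \eqref{eq:shift} gives
\begin{align*}
\big((gm^2)(\pi+\mathbf h)\big)^{1-\iota}\big((gm)(\pi-k_0\mathbf h)\big)^{\iota}
&\ge\big(\tfrac14-o(1)\big)\,g(\pi)\,e^{(2-\iota)z(\pi)+(1-\iota)h(\pi)}\\
&\ge30\,(gm^2)(\pi).
\end{align*}
By H\"older's inequality and translation invariance, these $\pi$ contribute to $\langle m^2\rangle$ at most
\[
\tfrac1{30}\langle m^2\rangle^{1-\iota}\langle m\rangle^\iota\le\tfrac1{30}(3D)^\iota\langle m^2\rangle\le\tfrac14\langle m^2\rangle .
\]
So at least half of $\langle m^2\rangle$ comes from $z>-21$, where $m\ge e^{-21}/2$. This proves the claim.
\end{proof}

\begin{proof}[Proof of (E4)]
We may replace $w$ by $Z_y(c)=\sum_{j\notin y}e^{cu_j}$. Write $c=\beta D$, so that $\beta\ge1/(2K)$. Note that $\log T=D/K+O(1)$. Define the free energy
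\[
\Psi_\pi(\beta)=\min_{0<b\le\min(\beta,r_0)}\frac\beta b\Big(\frac1K+\phi_\pi(b)\Big).
\]
Then $\Psi_\pi(\beta)\gtrsim_K1+\beta$. The function $b\phi_\pi'(b)-\phi_\pi(b)$ is increasing and is $\Theta(b^2)$. So it equals $1/K$ at a unique $b^*_\pi\asymp K^{-1/2}$, and $b^*_\pi<r_0$. The minimum above is attained at $\min(\beta,b^*_\pi)\ge1/(2K)$.

Let $r>0$ be a small constant, to be fixed in terms of $q$ and $K$. By Lemma~\ref{lem:one}(i), $\phi_{r\pi_\circ}(b)\ge\phi_0(b)+rh_0b^2/2$. Evaluating at the minimizer for $r\pi_\circ$ gives
\begin{equation}\label{eq:gain}
\Psi_{r\pi_\circ}(\beta)\ge(1+\mu_Kr)\Psi_0(\beta),
\end{equation}
where $\mu_K>0$ does not depend on $r$ or $\beta$.

\emph{Typical queries.} Call $y$ typical if $\|\pi\|\le r^2$ and $Z_y(k)\le T^{1+r^2}e^{D\phi_\pi(k/D)}$ for all integers $0\le k\le r_0D$. By Lemma~\ref{lem:one} and Markov's inequality, a given $y$ is atypical with probability at most $T^{-4\gamma}$, once $\gamma$ is small in terms of $r$. So, with probability $1-o(1)$, at most a fraction $T^{-3\gamma}$ of the queries are atypical.

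For typical $y$ we have $\phi_\pi\le(1+Cr^2)\phi_0$. On (E1), rounding $bD$ down to an integer changes $\log Z_y$ by at most $1$. Also $Z_y(\beta D)\le Z_y(bD)^{\beta/b}$ for $0<b\le\beta$. Therefore
\begin{equation}\label{eq:typ}
\log Z_y(\beta D)\le(1+Cr^2)D\Psi_0(\beta)\qquad\text{for all }\beta\ge1/(2K).
\end{equation}

\emph{Rare queries.} Call $y$ rare if $\|\pi-r\pi_\circ\|\le D^{-1/2}$. By Lemma~\ref{lem:one}(ii), this has probability at least $2e^{-Cr^2D}$, which exceeds $T^{-1/3}$ for small $r$. By McDiarmid's inequality, at least a fraction $e^{-Cr^2D}$ of the queries are rare, with probability $1-o(1)$.

Write $\phi=\phi_{r\pi_\circ}$ and $b^*=b^*_{r\pi_\circ}$. Fix $b\in[0,b^*)$ and condition on $E_y$ for a rare $y$. Under the law tilted by $e^{bDu_j}$, the variable $u_j$ has mean $\phi'(b)+o(1)$ and variance $O(1/D)$. Applying Chebyshev's inequality and undoing the tilt gives
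\[
\Pr\big(u_j\ge\phi'(b)-o(1)\mid E_y\big)\ge\exp\big(D(\phi(b)-b\phi'(b))-o(D)\big).
\]
The number of such $j\notin y$ is binomial. Since $b<b^*$, its mean is at least a fixed positive power of $T$. By Chernoff's bound, with probability $1-o(1)$ it is at least half its mean for every rare $y$. Then, for all $\beta\ge0$,
\[
\frac1D\log Z_y(\beta D)\ge\frac1K+\phi(b)+(\beta-b)\phi'(b)-o(1+\beta).
\]
The main term equals $\Psi_{r\pi_\circ}(\beta)$ at $b=\min(\beta,b^*)$, and it is $O(1+\beta)$-Lipschitz in $b$. Using a sufficiently fine finite grid of values $b\in[0,b^*)$, we obtain, for every rare $y$,
\begin{equation}\label{eq:rare}
\log Z_y(\beta D)\ge(1-r^2)D\Psi_{r\pi_\circ}(\beta)\qquad\text{for all }\beta\ge1/(2K).
\end{equation}

\emph{Comparison.} Let $\bar Z=(\E_yZ_y^2)^{1/2}$. By \eqref{eq:gain}--\eqref{eq:rare} and $\Psi_0\ge1/K$, every typical $y$ satisfies
\[
\log(\bar Z/Z_y)\ge\big(\mu_Kr-O_K(r^2)\big)D\Psi_0(\beta)\ge\tfrac12\mu_Kr\log T,
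\]
once $r$ is small. Applying Cauchy--Schwarz to the atypical queries gives
\[
\E_yZ_y\le\big(T^{-\mu_Kr/2}+T^{-3\gamma/2}\big)\bar Z .
\]
This is at most $T^{-\gamma}\bar Z$ for $\gamma<\mu_Kr/2$. The proof of Lemma~\ref{lem:good} is complete.
\end{proof}

\end{document}
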